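# Generalization Analysis of Transformation Functions in Listwise Learning to Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

ListMLE, ListNet and RankCosine pass ranking scores through a transformation function $\phi$. We ask which $\phi$ generalizes best among those with the same ratio of largest to smallest value. For linear ranking models and log-concave $\phi$, the answer depends on two numbers: the logarithm $\Lambda$ of that ratio, and an elasticity $p$. With $n$ queries, the best constant in a uniform $n^{-1/2}$ generalization bound is of order $\Lambda+p^{3/2}$ for ListMLE and ListNet on long lists. It is of order $1+p$ for RankCosine on lists of every length. The linear function is optimal up to constants, although earlier bounds for it are exponential in $\Lambda$. The exponential and sigmoid functions are the worst log-concave choices.

## 1. Introduction

Listwise algorithms such as ListNet (Cao et al., 2007), RankCosine (Qin et al., 2008) and ListMLE (Xia et al., 2008) convert the scores of $m$ documents into positive weights by means of a transformation function $\phi$. Lan et al. (2009) bounded the Rademacher Averages of these algorithms and compared linear, exponential and sigmoid functions. Their bounds favor the linear function in most cases.

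That comparison involves only upper bounds, and the functions compared have very different ranges. In their numerical example, the ratio of largest to smallest weight is $21$ for the linear function and $e^{20}$ for the exponential. A flatter function can be expected to generalize better. We therefore fix the ratio at $e^\Lambda$ and ask whether the *shape* of $\phi$ matters.

Later work does not decide this. The closest result is that of Tewari and Chaudhuri (2015), who reduced the dependence on $m$ to logarithmic factors for losses that are Lipschitz in the maximum norm. Their uniform bound has order $\sup(\phi'/\phi)/\sqrt n$ here, up to logarithms of $m$ and $n$. This gives $\Lambda/\sqrt n$ for the exponential function and $e^\Lambda/\sqrt n$ for the linear one, suggesting that the linear function is much worse. Vector contraction in the scores (Maurer, 2016) also pays the factor $e^\Lambda$. We prove that the true order is the reverse.

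Two observations lead to the result. First, a function may be steep near the end of the score range at little cost, because few weight vectors give a document an extreme score. A related phenomenon is known for online prediction with logarithmic loss on the Hilbert ball (Rakhlin & Sridharan, 2015; Jia et al., 2025), where the results concern regret. Second, a ranking model can be described cheaply by its position relative to one of its lowest-scored documents.

The contributions are:

1) a contraction inequality for the Euclidean ball that is sharp for every monotone outer function;

2) upper and lower bounds for the three algorithms and every log-concave $\phi$, which match except for one logarithmic factor for ListMLE and ListNet when $\log m<p$;

3) a characterization of the optimal log-concave transformation functions.

## 2. Query-Level Setting

A query consists of $m\ge3$ feature vectors and a ground truth. The ranking models are $x\mapsto w\cdot x$. After absorbing the norm bounds into $\phi$, we have $|w|\le1$ and $|x|\le1$ in Euclidean norm. Denote this class by $\mathcal F$. The function $\phi:[-1,1]\to(0,\infty)$ is nondecreasing and continuously differentiable. Write $\phi_j=\phi(w\cdot x_j)$. The losses are as follows.

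- **ListMLE:** $\frac1m\sum_{k=1}^m\log\big(\sum_{j\ge k}\phi_j/\phi_k\big)$, with the documents in ground-truth order.
- **ListNet:** the expectation of the ListMLE loss when the order is drawn from the Plackett–Luce distribution with target weights $y_j$.
- **RankCosine:** $\frac12\big(1-\sum_jy_j\phi_j/(\sum_j\phi_j^2)^{1/2}\big)$.

The target weights are arbitrary positive numbers, normalized so that $|y|=1$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, and $\vee$ denotes a maximum.

**Definition 1.** *For an algorithm $\mathcal A$ with loss $l_i(w)$ on the $i$-th query, and independent uniform signs $\sigma_i$, let*
$$\widehat{\mathcal R}=E\sup_w\frac1n\sum_{i=1}^n\sigma_il_i(w),\qquad \Gamma_{\mathcal A}(\phi,m)=\sup\sqrt n\,\widehat{\mathcal R}.$$
*The last supremum is over all dimensions, sample sizes and samples.*

Up to an absolute factor, $\Gamma_{\mathcal A}$ is the best constant in a distribution-free bound on the gap between the expected risk $R$ and the empirical risk $\widehat R$:
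$$\tfrac13\Gamma_{\mathcal A}\le\sup_{n,\ \text{distributions}}\sqrt n\,E\sup_w\big(R(w)-\widehat R(w)\big)\le2\Gamma_{\mathcal A}.$$
The right inequality is symmetrization. For the left, take any $N$ queries and give each probability $1/(2N)$. Put the remaining mass on a query with zero features, whose loss is constant. The centered counts of the $N$ queries, divided by $\sqrt n$, converge to a Gaussian vector with covariance at least $I/(4N)$. The scaled expected gap therefore tends to a limit of at least $\frac12\sqrt{2/\pi}\sqrt N\,\widehat{\mathcal R}$.

**Definition 2.** *Put $\psi(t)=\log\frac{\phi(t-1)}{\phi(-1)}$ for $t\in[0,2]$. The log-range and the elasticity of $\phi$ are*
$$\Lambda=\psi(2),\qquad p=\max_{0\le t\le2}t\psi'(t).$$

We assume $\Lambda\ge1$ and set $\psi(t)=\Lambda$ for $t>2$. Thus $\psi$ is $p$-Lipschitz as a function of $\log t$. We call $a(w,x)=\psi(1+w\cdot x)$ the *log-weight* of $x$.

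## 3. Generalization Analysis of Transformation Functions

### 3.1. A Contraction Inequality for the Euclidean Ball

For $T\subset\mathbb R^n$ and a standard Gaussian vector $g$, let $G(T)=E\sup_{t\in T}\langle g,t\rangle$ and $\operatorname{rad}T=\sup_{t\in T}|t|$. For a map $F$, write $G(F)$ for $G$ of its image. The functional $G$ is subadditive and invariant under translations and sign changes. Also, $n\widehat{\mathcal R}\le\sqrt{\pi/2}\,G((l_i)_i)$. We use two further standard properties (see Boucheron et al., 2013).

**(G1)** If $|F(u)-F(u')|\le|\tilde F(u)-\tilde F(u')|$ for all $u,u'$, then $G(F)\le G(\tilde F)$. This is the Sudakov–Fernique inequality.

**(G2)** $G(\bigcup_lT_l)\le\sup_lG(T_l)+(\sum_l\operatorname{rad}^2T_l)^{1/2}$. This follows because the supremum over $T_l$ has variance at most $\operatorname{rad}^2T_l$, by the Gaussian Poincaré inequality.

Represent models and documents by the points
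$$u=2^{-1/2}\big(w,\sqrt{1-|w|^2},0\big),\qquad v=2^{-1/2}\big(-x,0,\sqrt{1-|x|^2}\big).$$
Then $1+w\cdot x=|u-v|^2$. When $|u-c|\le\rho$, we use the local coordinates $z=((u-c)/\rho,\,|u-c|^2/\rho^2)$ and write $E_v=|c-v|^2\vee\rho^2$. Then $|z|^2\le2$ and
$$|u-v|^2=|c-v|^2+\langle z,(2\rho(c-v),\rho^2)\rangle,\qquad \tfrac14E_v\le|u-v|^2\vee\rho^2\le4E_v.\tag{1}$$
The coefficient of $z$ has norm at most $\sqrt5E_v$.

Given points $v_i,v_i'$ at distance $d_i$, put $r_i(u)=|u-v_i|$ and $r_i'(u)=|u-v_i|\vee|u-v_i'|$. This pair belongs to
$$\Omega_i=\{(r,r'):\ r\ge0,\ \ r\vee(d_i-r)\le r'\le r+d_i\}.$$
The set $\Omega_i$ is closed under $(r,r')\mapsto(r\vee s,r'\vee s)$.

**Lemma 1.** *Let $H_i:\Omega_i\to\mathbb R$ be continuous and $K$-Lipschitz in $(\log r,\log r')$. Let $\omega_{ik}$ be its oscillation on $\{2^k\le r\le2^{k+1}\}$, and suppose $\sum_{k\in\mathbb Z}\omega_{ik}\le K$. Put $F_i(u)=H_i(r_i(u),r_i'(u))$. Then, for all $\nu\in\mathbb R^n$ and with $u$ ranging over the whole space,*
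$$G\big((\nu_iF_i)_i\big)\lesssim K|\nu|.$$

*Proof.* Repeating $F_i$ a total of $N_i$ times produces the weight $\sqrt{N_i}$. By homogeneity and continuity, we may therefore take $\nu_i=1$ and $K=1$. Each $H_i$ has oscillation at most $1$, so we may assume $|H_i|\le1$. Let $W(n)$ be the supremum of $G(F)$ over systems of at most $n$ such functions, with $W(0)=0$. It suffices to prove
$$W(n)\le W(\lfloor n/2\rfloor)+O(\sqrt n).\tag{2}$$

Define $F_i^\rho=H_i(r_i\vee\frac\rho8,\,r_i'\vee\frac\rho8)$. On a ball of radius $\rho$, Eq. 1 shows that $\log(|u-v|\vee\frac\rho8)$ is an $O(1)$-Lipschitz function of $|u-v|^2/E_v$. The latter is affine in $z$, with a coefficient of norm at most $\sqrt5$. Comparison with these affine functions by (G1) gives
$$G\{F^\rho(u):|u-c|\le\rho\}\lesssim\sqrt n.\tag{3}$$

Now let $B(c,\rho)$ be a smallest closed ball containing more than $n/2$ of the $v_i$, counted with multiplicity. By (G2), it suffices to bound $G$ by the right side of Eq. 2 on each of two regions.

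First, consider $|u-c|>2\rho$. The indices with $v_i$ outside the ball contribute at most $W(\lfloor n/2\rfloor)$. Restrict $F$ to the other indices. Divide the region into shells $U_k$ on which $2^k\le|u-c|<2^{k+1}$, and pick $u_k$ in each nonempty shell. On $U_k$ we have $r_i\in[2^{k-1},2^{k+2}]$. Hence the oscillations $o_{ik}$ of $F_i$ on $U_k\cup U_{k+1}$ satisfy $o_{ik}\le1$ and $\sum_ko_{ik}\le4$.

On $U_k$ we also have $F=F^{2^{k+1}}$. Each set $F(U_k)-F(u_k)$ therefore has $G\lesssim\sqrt n$ by Eq. 3. Their squared radii sum to at most $4n$, so (G2) gives $G\lesssim\sqrt n$ for their union. Finally,
$$|F(u_k)-F(u_l)|^2\le\sum_{k\le j<l}\sum_io_{ij}\qquad(k<l).$$
Comparison with Brownian motion on $[0,4n]$ gives $G\{F(u_k)\}_k\lesssim\sqrt n$.

Second, consider $|u-c|\le2\rho$, where we may assume $\rho>0$. By Eq. 3, it remains to bound $F-F^{2\rho}$. Its entries have absolute value at most $1$ and vanish outside $A(u)=\{i:r_i(u)<\rho/4\}$.

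The points with empty $A(u)$ form one cell. Partition the rest greedily: choose a remaining point $u_l$ with largest $|A(u_l)|$, and let its cell consist of all remaining $u$ for which $A(u)$ meets $A(u_l)$. The sets $A(u_l)$ are disjoint, so the squared radii of the images of the cells sum to at most $n$.

Within the $l$-th cell, every index in any support satisfies $|v_i-u_l|\le3\rho/4$. By minimality of $\rho$, there are at most $n/2$ such indices. The image of each cell thus has $G\le W(\lfloor n/2\rfloor)+O(\sqrt n)$, using Eq. 3 again. Applying (G2) proves Eq. 2. □

The usual contraction inequality (Ledoux & Talagrand, 1991) bounds $\sqrt n\,\widehat{\mathcal R}(h\circ\mathcal F)$ by $\sup|h'|$. Lemma 1 gives the correct quantity.

**Theorem 1.** *For $h\in C^1[-1,1]$,*
$$\sup\sqrt n\,\widehat{\mathcal R}(h\circ\mathcal F)\lesssim\int_{-1}^1|h'|+\max_s(1-s^2)|h'(s)|,$$
*with the supremum as in Definition 1. For monotone $h$, the reverse inequality also holds.*

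*Proof.* Write $h(s)=h(\min(s,0))+h(s\vee0)-h(0)$. With $s=r^2-1\le0$, the derivative of the first term in $\log r$ is $2(1+s)h'(s)$, and $1+s\le1-s^2$. Lemma 1 applies with $v_i'=v_i$. The second term is symmetric.

For the converse, one unit feature vector gives $\frac12|h(1)-h(-1)|$. Next, take orthonormal $e_0,\dots,e_n$ and $t\in(0,1]$, and put
$$x_i^\pm=\sqrt{1-t}\,e_0\pm\sqrt t\,e_i,\qquad w_\sigma=-\sqrt{1-t}\,e_0+\sqrt{t/n}\sum_i\sigma_ie_i.\tag{4}$$
Then $1+w_\sigma\cdot x_i^\pm=t\pm t\sigma_i/\sqrt n$. Using either all $x_i^+$ or all $x_i^-$ and letting $n\to\infty$ gives the lower bound $t|h'(t-1)|$. Positive scores are symmetric. □

**Lemma 2.** *Let each $F_i(w)$ be a constant plus a finite linear combination of basic functions, with coefficients of total absolute value at most $\nu_i$.*

*(i) If the basic functions are log-weights $a(w,x)$, then $G(F)\lesssim(\Lambda+p)|\nu|$.*

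*(ii) If each has the form $h(a(w,x)-a(w,x'))$, for some $h$ with Lipschitz constant and total variation at most $1$, then $G(F)\lesssim(1+p)|\nu|$.*

*Proof.* By Jensen's inequality, it suffices to treat one basic function for each $i$. Put $\Psi(r)=\psi(r^2)$. Part (i) is Lemma 1 with $H=\Psi(r)$.

For (ii), write
$$h(a-a')=h(a-(a\vee a'))+h((a\vee a')-a')-h(0).$$
By symmetry, consider the first term, $H(r,r')=h(\Psi(r)-\Psi(r'))$. It is $O(p)$-Lipschitz in the logarithms, and constant if $d=0$. Otherwise, $|\log(r'/(r\vee d))|\le2\min(r/d,d/r)$ on $\Omega$. Hence $H$ is within $4p\min(r/d,d/r)$ of $h(\Psi(r)-\Psi(r\vee d))$. The last function has variation at most $1$, since its inner function is monotone. The dyadic oscillations of $H$ thus sum to $O(1+p)$, and Lemma 1 applies. □

### 3.2. Rademacher Averages of the Listwise Algorithms

**Theorem 2.** *Let $\kappa=\min(p,\log m)$. For every $\phi$,*
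$$\Lambda\lesssim\Gamma_{ListMLE}=\Gamma_{ListNet}\lesssim\Lambda+p\sqrt\kappa\,\log\frac{ep}\kappa,\qquad 1\lesssim\Gamma_{RankCosine}\lesssim1+p.$$
*If $\phi$ is log-concave, then also $\Gamma_{ListMLE}\gtrsim p\sqrt\kappa$ and $\Gamma_{RankCosine}\gtrsim p$. In that case,*
$$\Gamma_{ListMLE}=\Gamma_{ListNet}\asymp\Lambda+p^{3/2}\quad(m\ge e^p),\qquad \Gamma_{RankCosine}\asymp1+p\quad(m\ge3).$$

The ListNet loss is a mixture of ListMLE losses, so Jensen's inequality gives $\Gamma_{ListNet}\le\Gamma_{ListMLE}$. Target weights proportional to $K^{-j}$, with $K\to\infty$, give the reverse inequality. We prove the remaining claims below.

#### 3.2.1. Coding the Ranking Model

A *code* assigns a random message $Y$ to each $w$. It has *cost* at most $I$ if, for every $w$, the law of $Y$ has Kullback–Leibler divergence at most $I$ from one fixed law. The following lemma is a variant of chaining with mutual information (Asadi et al., 2018).

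**Lemma 3.** *Let $Y_0,Y_1,\dots$ be codes of costs $I_k$, drawn independently given $w$. Let $A_k(Y_k,\cdot)$ be bounded maps into $\mathbb R^n$, and put $A_{-1}=0$ and $I_{-1}=0$. Suppose that $\alpha_k\to0$ and that, whenever the messages encode $w$,*
$$E|A_k(Y_k,w)-F(w)|^2\le\alpha_k^2\quad(k\ge-1),$$
$$E\,G\big(A_k(Y_k,\cdot)-A_{k-1}(Y_{k-1},\cdot)\big)\le\gamma_k\quad(k\ge0).$$
*Then $G(F)\le\sum_{k\ge0}\big[\gamma_k+(\alpha_k+\alpha_{k-1})\sqrt{2(I_k+I_{k-1})}\big]$.*

*Proof.* Restrict $w$ to a finite set and encode a maximizer $w(g)$ of $\langle g,F(w)\rangle$. The mutual information between $g$ and $Y=(Y_k,Y_{k-1})$ is at most $I_k+I_{k-1}$.

Talagrand (1996) proved that the squared quadratic Wasserstein distance from any law to the standard Gaussian law is at most twice its divergence from that law. Applied conditionally on $Y$, this gives a standard Gaussian $g'$, independent of $Y$, with $E|g-g'|^2\le2(I_k+I_{k-1})$. For $B=A_k-A_{k-1}$,
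$$\langle g,B(w(g))\rangle\le\max_w\langle g',B(w)\rangle+|g-g'|\,|B(w(g))|.$$
Take expectations, use Cauchy–Schwarz, and sum over $k$. □

Fix $n$ lists of a common length at most $m$, containing $N$ documents in total. Fix $\delta\in(0,\frac12]$ and $\lambda>0$. For each document $c$, fix a set $\mathcal L(c)\subset(0,\Lambda]$ of at most $M$ *levels*, including $\Lambda$. Given $w$, let $a_v$ be the log-weight of document $v$, and let $\tau$ be the $\lceil\delta^2N\rceil$-th smallest log-weight.

Our code uses Gaussian noise, as in PAC-Bayesian margin bounds (Langford & Shawe-Taylor, 2002), but adds it in the local coordinates of Eq. 1.

**Lemma 4.** *There is a code of cost at most $2\log(1/\delta)+\log M+81p^2/\lambda^2$ consisting of a document $c$ with $a_c\le\tau$, the least level $\theta\ge\tau$ in $\mathcal L(c)$, and a noisy vector. It determines estimates $b_v\in[0,\Lambda]$ with*
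$$|b_v-(a_v\vee\theta)|\le\lambda|\xi_v|,$$
*where each $\xi_v$ is standard Gaussian given $(w,c)$. If the vector is omitted, the last term of the cost disappears and the error is at most $2p$.*

*Proof.* Choose $c$ uniformly from the $\lceil\delta^2N\rceil$ documents nearest to $u$. Let $\rho^2$ be the largest $t\in[0,2]$ with $\psi(t)\le\theta$. Then $\rho>0$, $\psi(\rho^2)=\theta$ and $|u-c|\le\rho$.

Send $z$ plus Gaussian noise of covariance $s^2I$, where $s=\lambda/(9p)$. The cost follows by comparison with a uniform document, a uniform level, and centered Gaussian noise.

Substitute the noisy vector for $z$ in Eq. 1, and project the result onto $[\rho^2\vee(E_v/4),\,4E_v]$ to obtain $\hat t_v$. Without noise this would give $t_v=|u-v|^2\vee\rho^2$. Hence $|\log(\hat t_v/t_v)|\le4\sqrt5\,s|\xi_v|$. Take $b_v=\psi(\hat t_v)$, or $b_v=\psi(E_v)$ if the vector is omitted. □

For the log-weight vector $a$ of one list, let $L(a)$ be the logarithm of the mean of the $e^{a_j}$, and let $P(a)_j=e^{a_j}/\sum_le^{a_l}$.

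Call a list *good* if at most a fraction $\delta$ of its log-weights are below $\tau$. Fewer than $\delta n$ lists fail to be good. Given $\varepsilon>0$, call a list *regular* if there is a threshold $t$, determined by $(w,c)$, such that
$$\pi(J)\le\delta,\qquad|b_j-\bar a_j|\le\zeta_j:=3\varepsilon+\lambda|\xi_j|,$$
where $\bar a_j=a_j\vee t$, $\pi=P(\bar a)$ and $J=\{j:a_j<t\}$.

If $\theta\le\tau+\varepsilon$, every good list is regular with $t=\tau$, because the indices in $J$ have the smallest values of $\bar a$. This remains true without the noisy vector if $\varepsilon\ge p$.

For a regular list, put $Z=\sum_j\pi_je^{\zeta_j}$. Then
$$P(a)(J)\le\delta,\qquad P(b)_j\le\pi_je^{\zeta_j}Z,\qquad|L(b)-L(a)|\le\log Z+2\delta.\tag{5}$$
Indeed, Jensen's inequality gives $|L(b)-L(\bar a)|\le\log Z$, while $0\le L(\bar a)-L(a)\le-\log(1-\delta)$.

If $\lambda\le\varepsilon\le1$, every fixed moment of $e^{\zeta_j}$, $Z$ and $(e^{\zeta_j}-1)/\varepsilon$ is bounded by an absolute constant. We never require the $\xi_j$ to be independent.

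#### 3.2.2. Upper Bound for ListMLE and ListNet

Up to a constant, the ListMLE loss is the average over positions of $L$ of a suffix minus one log-weight. Lemma 2(i) handles the log-weights. It therefore suffices to bound $G(F)$ for $F_i(w)=L(a_i(w))$, on lists of a common length at most $m$.

At stage $k\ge0$, use Lemma 4 with
$$\varepsilon=\varepsilon_k=2^{-k}\Lambda,\qquad\delta=\tfrac12(\varepsilon/\Lambda)^4,\qquad\lambda=\varepsilon/\sqrt{\min(1+\varepsilon,\log m)}.$$
The levels are the multiples of $\varepsilon$ in $(0,\Lambda]$. Omit the noisy vector when $\varepsilon\ge p$. Every good list is regular, and
$$I_k\lesssim k+1+(p/\lambda)^2\,\mathbf 1_{\varepsilon<p}.$$

When $\varepsilon>1$, approximate $L(a(w))$ by $L(b)$. The variable $X=\log\sum_j\pi_je^{\lambda|\xi_j|}$ satisfies
$$(EX^2)^{1/2}\lesssim\min(\lambda+\lambda^2,\ \lambda\sqrt{\log m})\lesssim\varepsilon.$$
For the first term of the minimum, use $X\le\sum_j\pi_j(e^{\lambda|\xi_j|}-1)$ if $\lambda\le1$, and $Ee^X\le2e^{\lambda^2/2}$ otherwise. For the second, use $X\le\lambda\max_j|\xi_j|$. By Eq. 5, a good list has mean squared error $O(\varepsilon^2)$.

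When $\varepsilon\le1$, use the tangent approximation $L(b)+\langle P(b),a(w)-b\rangle$. Its error at the encoded $w$ is $\mathrm{KL}(P(b)\|P(a))$. On a good list,
$$\begin{aligned}\mathrm{KL}(P(b)\|P(a))&\le\mathrm{KL}(P(b)\|\pi)+\Lambda P(b)(J)\\&\le Z^2\sum_j\pi_j(e^{\zeta_j}-1)^2+\Lambda Z\sum_{j\in J}\pi_je^{\zeta_j}.\end{aligned}\tag{6}$$
The first line uses $L(a)\le L(\bar a)$, and the second bounds KL by the $\chi^2$ divergence. The right side has $L^2$ norm $O(\varepsilon^2+\Lambda\delta)=O(\varepsilon^2)$.

On the other lists, either error is at most $2\Lambda$. Since $\delta\Lambda^2\le\min(\varepsilon^2,\varepsilon^4)$, we may take $\alpha_{-1}=\Lambda\sqrt n$ and $\alpha_k\asymp\sqrt n\min(\varepsilon_k,\varepsilon_k^2)$ in Lemma 3.

We have $\gamma_k=0$ when $\varepsilon_k>1$. Otherwise,
$$\gamma_k\lesssim(\Lambda+p)\varepsilon_k\sqrt n.$$
At the first such stage, $\varepsilon_k>\frac12$ and this follows directly from Lemma 2(i). At later stages, the increment on a list is a constant plus $\langle P(b)-P(b'),a(\cdot)\rangle$, where $b'$ is the previous estimate. Pinsker's inequality and the error bounds give $E\sum_i\|P(b_i)-P(b_i')\|_1^2\lesssim n\varepsilon_k^2$, so Lemma 2(i) applies again.

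Lemma 3 now yields
$$\frac{G(F)}{\sqrt n}\lesssim\Lambda+p+p\sum_{k:\,1<\varepsilon_k<p}\sqrt{\min(1+\varepsilon_k,\log m)}.$$
The terms with $\varepsilon_k\le\kappa$ sum to $O(\sqrt\kappa)$. There are $O(\log(ep/\kappa))$ others, each at most $\sqrt\kappa$. As $p\le\Lambda+p\sqrt\kappa$, the claimed bound follows. □

#### 3.2.3. Upper Bound for RankCosine

In this subsection, $\psi$ and the log-weights refer to $\phi^2$, which doubles $\Lambda$ and $p$. The cosine is then $q(a)=\sum_jy_j\sqrt{P(a)_j}$. To remove $\Lambda$ from the bound, we use the invariance of $q$ under adding a constant to $a$. Define
$$D(a,b)=\min_J\Big[\operatorname*{osc}_{j\notin J}(a_j-b_j)+\big(P(a)(J)+P(b)(J)\big)^{1/4}\Big]\le2,$$
$$A(a;b)=q(b)+\sum_{j,l}\mu_{jl}\tanh\big((a_j-a_l)-(b_j-b_l)\big),$$
where $\mu_{jl}=\frac12y_j\sqrt{P(b)_j}\,P(b)_l$ and the oscillation over an empty set is zero. Note that $\sum\mu_{jl}\le\frac12$.

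**Lemma 5.** *Let $D=D(a,b)$ and $D'=D(a,b')$. Then $|q(a)-A(a;b)|\lesssim D^2$. Moreover, $A(\cdot\,;b)-A(\cdot\,;b')$ has the form in Lemma 2(ii), with total coefficient $O(D+D')$.*

*Proof.* Let $J,J'$ attain the two minima, and put $P=P(b)$. We first prove the error bound together with $|\sqrt{P(a)}-\sqrt P|\lesssim D$. Both are immediate unless $D\le\frac12$.

Outside $J$, the numbers $\ell_j=\log(P(a)_j/P_j)$ have oscillation at most $D$, and both distributions have mass at least $1-D^4$. Hence $|\ell_j|\lesssim D$ there, which gives the bound on the square roots. Expanding $e^{\ell_j}$ also gives $\sum_{j\notin J}P_j\ell_j=O(D^2)$.

By Cauchy–Schwarz, indices in $J$ contribute $O(D^2)$ to $q(a)$, $q(b)$ and the double sum. Taylor expansion now shows that both $q(a)$ and $A(a;b)$ equal
$$q(b)+\tfrac12\sum_{j\notin J}y_j\sqrt{P_j}\,\ell_j+O(D^2).$$

For the second claim, we have $|\sqrt{P(b)}-\sqrt{P(b')}|\lesssim D+D'$. It follows that $\|\mu-\mu'\|_1\lesssim D+D'$, and that pairs meeting $J\cup J'$ have $\mu$-mass $O(D+D')$. For all other pairs, the two shifts inside $\tanh$ differ by at most $D+D'$. Finally, $\tanh(\cdot-s)-\tanh(\cdot-s')$ has Lipschitz constant and variation $O(\min(1,|s-s'|))$. Changing first the coefficients and then the shifts proves the claim. □

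**Lemma 6.** *For $0<\varepsilon\le\frac12$, there is a code of cost $O((1+p)^2\varepsilon^{-3})$ whose estimates satisfy $E\sum_iD(a_i,b_i)^4\lesssim n\varepsilon^4$.*

*Proof.* Put $\delta=\varepsilon^4$, $\lambda=\varepsilon^{3/2}$ and $T=16(1+p)\log((2+4p)/\varepsilon)$. For a document $c$, let $a^c_v=\psi(|c-v|^2)$ and $\theta_i=L(a_i^c)$. If $a_c\le\tau$, the triangle inequality gives
$$a^c_v\le(a_v\vee\tau)+2p,\qquad a_v\le(a^c_v\vee\tau)+2p.\tag{7}$$

Let $\Theta$ consist of every $\lceil\delta n\rceil$-th value among the sorted $\theta_i$. Then $|\Theta|\le1/\delta$, and an interval that misses $\Theta$ contains fewer than $\delta n$ of the $\theta_i$. Let $\mathcal L(c)$ consist of $\Lambda$ and the multiples of $\varepsilon$ in $(0,\Lambda]$ within distance $T+1$ of $\Theta$.

Use Lemma 4, and add one bit stating whether $\theta\le\tau+\varepsilon$. Since $M\lesssim T/(\delta\varepsilon)$, the cost is as claimed.

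If $\theta\le\tau+\varepsilon$, all good lists are regular. Otherwise, the decoder replaces $b_i$ by $0$ whenever $\theta_i<\theta$. In this case $[\tau-T,\theta+T]$ misses $\Theta$. Apart from at most $2\delta n$ lists, every list is then good and falls into one of two cases.

*Case 1: $\theta_i>\theta+T$.* The list is regular with threshold $\theta$. Indeed, Eq. 7 gives $L(\bar a)\ge\theta_i-2p$, so $\pi(J)\le e^{2p-T}\le\delta$.

*Case 2: $\theta_i<\tau-T$.* Let $J_1=\{j:a_j<\tau\}$ and $J_2=\{j:a_j^c>\tau-T/2\}$. Each contains at most $\delta m$ indices, by goodness and Markov's inequality respectively. By Eq. 7,
$$\sum_{j\in J_2}e^{a_j}\le e^{2p+T/2}\sum_je^{a_j^c}\le\delta me^\tau.$$
The same final bound holds for $J_1$, whereas $\sum_je^{a_j}\ge me^\tau/2$. Thus $P(a)(J_1\cup J_2)\le4\delta$.

For every other index, $a_j-a^c_j\ge T/2$, and so $|c-v_j|\le e^{-T/(4p)}|u-v_j|$. This implies $|a_j-a_c|\le4pe^{-T/(4p)}\le\varepsilon$. Hence $D(a,0)\lesssim\varepsilon$.

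It remains to treat regular lists. Enlarge $J$ by the indices with $\lambda|\xi_j|>\varepsilon$. Each index is added with probability at most $2e^{-1/(2\varepsilon)}\lesssim\delta^2$. By Eq. 5 and Cauchy–Schwarz, the enlarged set has expected mass $O(\delta)$ under both $P(a)$ and $P(b)$. Outside it, $|a_j-b_j|\le4\varepsilon$. Thus $ED(a,b)^4\lesssim\varepsilon^4$.

The exceptional lists contribute $O(\delta n)$, since $D\le2$. □

Apply Lemma 3 with these codes, $\varepsilon_k=2^{-k-1}$, and the approximations $A(a_i(w);b_i)$. Lemmas 5, 6 and 2(ii) give $\alpha_k\lesssim\varepsilon_k^2\sqrt n$ and $\gamma_k\lesssim(1+p)\varepsilon_k\sqrt n$. For $\gamma_0$, use Lemma 2(ii) directly. The resulting sum is of order at most
$$(1+p)\sqrt n\sum_k(\varepsilon_k+\varepsilon_k^{1/2})\lesssim(1+p)\sqrt n.$$
This proves the upper bound for RankCosine. □

#### 3.2.4. Lower Bounds

First, consider a list with $m_1=\lfloor m/2\rfloor$ copies of $x$ followed by $m_2=\lceil m/2\rceil$ copies of $x'$. Put $\Delta=a(w,x')-a(w,x)$.

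Up to a constant, the ListMLE loss is $\frac1m\sum_{j=1}^{m_1}\log(j+m_2e^\Delta)$. It is increasing, with slope at least $1/6$ for $\Delta\ge0$. As the target tends to the normalized indicator of the first block, the RankCosine loss tends uniformly to
$$\tfrac12-\tfrac12\big(1+(m_2/m_1)e^{2\Delta}\big)^{-1/2}.$$
This is increasing, with slope $\gtrsim1$ on $[-1,1]$.

If $x=-x'$ is a unit vector, $\Delta$ ranges over $[-\Lambda,\Lambda]$. One query therefore gives $\Gamma_{ListMLE}\ge\Lambda/12$ and $\Gamma_{RankCosine}\gtrsim1$.

Next, let $\phi$ be log-concave, and choose $t\in(0,1]$ with $2t\psi'(2t)=p$. Concavity of $\psi$ gives
$$p\le\Lambda,\qquad2t\psi'(t)\ge p,\qquad\gamma:=\psi(2t)-\psi(t)\ge p/2.$$

For RankCosine, use $n$ two-block lists with $(x,x')=(x_i^-,x_i^+)$ from Eq. 4. Under $w_\sigma$, we have $\Delta_i=\sigma_i(2t\psi'(t)+o(1))/\sqrt n$. Letting $n\to\infty$ gives $\Gamma_{RankCosine}\gtrsim p$.

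For ListMLE, we may assume that $\kappa$ exceeds a large absolute constant, since otherwise $p\sqrt\kappa\lesssim\Lambda$. Choose an integer $n\asymp\kappa$ with $2^{n+1}\le m$ and $(n+2)\log2\le\gamma/3$.

We use one coordinate for each subset of the sample, a device familiar from stochastic convex optimization (Shalev-Shwartz et al., 2009). Take orthonormal vectors $e_0$ and $e_B$, for $B\subseteq\{1,\dots,n\}$, and put
$$x_0=\sqrt{1-t}\,e_0,\qquad x_B=x_0+\sqrt t\,e_B,\qquad w_B=-x_0+\sqrt t\,e_B.$$
Under $w_B$, the document $x_B$ has log-weight $\psi(2t)$, and all the other documents have log-weight $\psi(t)$.

Let $r=\lfloor m/2^{n+1}\rfloor\ge m/2^{n+2}$. The $i$-th list ends with $r$ copies of $x_B$ for each $B\ni i$. These fill at most $m/4$ positions. All earlier positions contain $x_0$.

If $i\notin B$, the loss of $w_B$ on this list is $(\log m!)/m$. If $i\in B$, exactly $r$ log-weights rise by $\gamma$. No suffix sum decreases, and at least $3m/4$ suffix sums grow by a factor of at least $re^\gamma/m$. The loss therefore rises by at least
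$$\tfrac34\big(\gamma-(n+2)\log2\big)-\tfrac14\gamma\ge\gamma/4.$$
Choosing $B=\{i:\sigma_i=1\}$ gives $\widehat{\mathcal R}\ge\gamma/8$. Hence $\Gamma_{ListMLE}\gtrsim p\sqrt\kappa$, which completes the proof of Theorem 2. □

### 3.3. Discussion

Table 1 evaluates Theorem 2 for four log-concave families. In each, $\beta$ is chosen to give log-range $\Lambda$.

*Table 1. Order of $\Gamma_{\mathcal A}$ at equal log-range.*

| $\phi(s)$ | $p$ | ListMLE, ListNet ($m\ge e^p$) | RankCosine |
|---|---|---|---|
| $1+\beta s$ | $1-e^{-\Lambda}$ | $\Lambda$ | $1$ |
| $e^{\beta s}$ | $\Lambda$ | $\Lambda^{3/2}$ | $\Lambda$ |
| $1/(1+e^{-\beta s})$ | in $[\Lambda/2,\Lambda]$ | $\Lambda^{3/2}$ | $\Lambda$ |
| $(1+\beta s)^k$ | $k(1-e^{-\Lambda/k})$ | $\Lambda+\min(k,\Lambda)^{3/2}$ | $1+\min(k,\Lambda)$ |

- *The linear function is optimal up to a constant, for all three algorithms and all list lengths.*

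  It attains the lower bounds that hold for every $\phi$. So does every concave $\phi$, since concavity implies $p\le1$. For RankCosine, the bound for these functions is independent of the range as well as the list length.

- *The threshold for ListMLE and ListNet is $p\asymp\Lambda^{2/3}$.*

  A family of log-concave functions is optimal up to a constant at every list length exactly when $p=O(\Lambda^{2/3})$. For RankCosine, the corresponding condition is $p=O(1)$.

- *For ListMLE and ListNet, the difference between log-concave functions comes from the list length.*

  When $m=3$, the ListMLE loss is $O(1)$-Lipschitz in three log-weights. Then (G1), Lemma 2(i) and $p\le\Lambda$ give $\Gamma_{ListMLE}\asymp\Lambda$ for every log-concave $\phi$.

- *The factors $m!$ for ListNet and $\sqrt m$ for RankCosine in Lan et al. (2009) are unnecessary.*

  ListNet has exactly the worst-case Rademacher Average of ListMLE, and that of RankCosine is bounded independently of $m$.

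These results concern uniform deviations in unrestricted dimension. They do not compare approximation errors or particular training procedures. For example, the exponential function makes ListMLE convex, so online gradient descent attains excess risk $O(\Lambda/\sqrt n)$ without uniform convergence (Tewari & Chaudhuri, 2015).

## 4. Conclusions and Future Work

The shape of the transformation function affects generalization even when its range is fixed. Our findings are: (1) for log-concave functions, log-range and elasticity determine the worst-case Rademacher Averages of ListMLE and ListNet on long lists, and of RankCosine on all lists; (2) linear and other concave functions are optimal up to constants; (3) in the same regimes, the exponential and sigmoid functions have the largest order possible under log-concavity.

Two questions remain open. For ListMLE and ListNet with $\log m<p$, our bounds differ by a factor of at most $O(\log(ep/\log m))$. For functions that are not log-concave, the upper bounds hold, but we have not proved matching lower bounds.

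## References

Asadi, A. R., Abbe, E., & Verdú, S. (2018). Chaining mutual information and tightening generalization bounds. *NeurIPS*.

Boucheron, S., Lugosi, G., & Massart, P. (2013). *Concentration inequalities*. Oxford University Press.

Cao, Z., Qin, T., Liu, T.-Y., Tsai, M.-F., & Li, H. (2007). Learning to rank: From pairwise approach to listwise approach. *ICML*.

Jia, Z., Polyanskiy, Y., & Rakhlin, A. (2025). On the minimax regret of sequential probability assignment via square-root entropy. arXiv:2503.17823.

Lan, Y., Liu, T.-Y., Ma, Z., & Li, H. (2009). Generalization analysis of listwise learning-to-rank algorithms. *ICML*.

Langford, J., & Shawe-Taylor, J. (2002). PAC-Bayes & margins. *NIPS*.

Ledoux, M., & Talagrand, M. (1991). *Probability in Banach spaces*. Springer.

Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. *ALT*.

Qin, T., Zhang, X.-D., Tsai, M.-F., Wang, D.-S., Liu, T.-Y., & Li, H. (2008). Query-level loss functions for information retrieval. *Information Processing & Management*, *44*, 838–855.

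Rakhlin, A., & Sridharan, K. (2015). Sequential probability assignment with binary alphabets and large classes of experts. arXiv:1501.07340.

Shalev-Shwartz, S., Shamir, O., Srebro, N., & Sridharan, K. (2009). Stochastic convex optimization. *COLT*.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, *6*, 587–600.

Tewari, A., & Chaudhuri, S. (2015). Generalization error bounds for learning to rank: Does the length of document lists matter? *ICML*, 315–323.

Xia, F., Liu, T.-Y., Wang, J., Zhang, W., & Li, H. (2008). Listwise approach to learning to rank: Theory and algorithm. *ICML*.
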